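\documentclass[review]{elsarticle}
\usepackage{amssymb,amsmath,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{B.\arabic{lemma}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\eqd}{\stackrel{d}{=}}

\begin{document}
\begin{frontmatter}

\title{A Reiers\o l Theorem for Transformation Cure Models with Left-Truncated and Right-Censored Data and Unknown Measurement Error Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Corrections for a mismeasured covariate in cure models usually take the error distribution from an outside source. We show that the survival data themselves determine it. We consider a transformation cure model in which the transformation, the link, the cure probability, and the distributions of the covariate and its error are all unknown. For a continuous covariate whose tails are bounded by $\exp(-|x|^{\varrho})$ for some $\varrho>1$, we find every pair of models that generate the same data. The cure probability and the transformation are always identified, and so is everything else outside one explicit normal family. A known non-normal link admits no exception. For analytic links, an arbitrarily short time window suffices. The theorem is false for $\varrho=1$. For logarithmic links, including proportional odds, we also construct root-$n$ estimators that use neither the error distribution nor an extrapolation function.
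\end{abstract}

\end{frontmatter}

\section{Introduction}

\subsection{Literature Review}

This paper concerns survival data in which some subjects are cured, entry is delayed, and a covariate is measured once and with error. Lu and Ying (2004) studied the transformation cure model under right-censoring, and Chen et al. (2017) treated left-truncation. Measurement error in cure models has been handled by corrected scores (Ma and Yin 2008) and by simulation-extrapolation (Bertrand et al. 2017; Musta and Van Keilegom 2021). Chen (2019) brought all three features together, assuming a normal error with known variance and a known extrapolation function.

Such information is often unavailable. Sinha and Ma (2014, 2016) dispense with the error distribution in transformation models without cure, but they need replicates. Bertrand et al. (2019) estimate the error variance without auxiliary data, but they need a normal error. We ask whether one measurement suffices when nothing is known about the error distribution.

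For linear regression the answer is the theorem of Reiers\o l (1950): the slope is identified unless the covariate is normal and one of the errors has a normal factor. Schennach and Hu (2013) extended it to an unknown regression function. Both results need a response error that is additive on a \emph{known} scale, and that scale is unknown in a transformation model. Gassiat et al. (2022) showed that unknown noise can be removed from a signal with suitably dependent components and tails strictly lighter than normal. Their conclusion fails in general for normal or heavier tails, because a normal summand can then be moved between signal and noise.

We prove the analogue of Reiers\o l's theorem for transformation models, for tails up to nearly exponential ones. Its content is that an unknown transformation, an unknown cure probability and the loss of almost the whole time axis create no new exceptions. The first step of the proof is the Hadamard factorization argument of Gassiat et al. (2022). In our setting it leaves an unknown factor $\exp(\text{polynomial})$. The main new step shows that a nontrivial factor of this kind is compatible with a transformation model only when the covariate is normal.

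\subsection{Notation and Models}

An asterisk marks a variable in the population before truncation. Let $X^*$ be a scalar covariate subject to error, and let $Z^*$ be a $q$-vector of error-free covariates, which may be absent. Let $\pi^*=0$ for a cured subject and $\pi^*=1$ otherwise, with
\begin{equation}\label{incidence}
P(\pi^*=1\mid X^*,Z^*)=p(Z^*).
\end{equation}
The function $p$ is unspecified. A special case is the logistic model $\operatorname{logit}p(z)=\gamma_c+\gamma_z^\top z$, with $\gamma=(\gamma_c,\gamma_z^\top)^\top$. The failure time is $T^*=\infty$ if $\pi^*=0$. If $\pi^*=1$, then
\begin{equation}\label{latency}
H(T^*)=-\beta X^*-\alpha^\top Z^*+\epsilon ,
\end{equation}
where $H$ is increasing and $\epsilon$ is independent of $(X^*,Z^*,\pi^*)$. We call the distribution function $F$ of $\epsilon$ the \emph{link}. The extreme value link gives proportional hazards (PH), and the logistic link gives proportional odds (PO). Since $\alpha$ is unrestricted, $Z^*$ is not an instrument. The surrogate for $X^*$ is
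\begin{equation}\label{error}
W^*=X^*+\eta ,
\end{equation}
where $\eta$ is independent of all the other variables and has an arbitrary distribution.

Let $A^*$ be the truncation time and $C$ the residual censoring time. A subject is sampled only if $T^*\ge A^*$, and we drop the asterisks for sampled subjects. The data are $n$ independent copies of $(A,Y,\delta,W,Z)$, where $Y=\min(T,A+C)$ and $\delta=1(T\le A+C)$. We use a \emph{window} $I=(t_0,t_1)$ of times at which subjects can be under observation.

A \emph{structure} is a specification of all the functions, coefficients and distributions above. Two changes of structure never affect the data:
\begin{align}
(X^*,\eta,H)&\mapsto(X^*+a,\ \eta-a,\ H-\beta a), \tag{T1}\\
(H,\beta,\alpha,\epsilon)&\mapsto(\kappa H+a,\ \kappa\beta,\ \kappa\alpha,\ \kappa\epsilon+a),\qquad \kappa>0. \tag{T2}
\end{align}
A normalization such as $E\eta=0$ removes (T1), and a known link removes (T2).

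\subsection{Organization of This Paper}

Section~\ref{Main} describes the estimator and then states the identification and large sample results. Section~\ref{Numerical} works out two examples, and Section~\ref{Discussion} discusses the scope of the results. The conditions and proofs are in the appendices.

\section{Main Results}\label{Main}

\subsection{Corrected Estimating Equations}\label{Method}

In this subsection only, $p$ is logistic and $1-F(y)=(1+\rho e^y)^{-1/\rho}$ with known $\rho>0$. The case $\rho=1$ is the PO model. Write $V=(W,Z^\top)^\top$, $\theta=(\beta,\alpha^\top)^\top$, $s=(s_1,r^\top)^\top\in\R^{1+q}$ and $m_\eta(a)=Ee^{a\eta}$. For $t\in[t_0,t_1]$, define
\begin{gather*}
\Phi_s(t)=E\{e^{s^\top V^*}1(T^*\le t)\mid T^*>t_0\},\qquad
\Pi_s=E(\pi^*e^{s^\top V^*}\mid T^*>t_0),\\
L(t)=\frac{e^{H(t)}}{m_\eta(\beta)},\qquad
c(s_1)=\frac{m_\eta(s_1)m_\eta(\beta)}{m_\eta(s_1+\beta)},
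\end{gather*}
and
\begin{equation}\label{Qdef}
Q_s(t)=L(t)\Phi_{s+\theta}(t)+(\rho-1)\int_{t_0}^tL\,d\Phi_{s+\theta}.
\end{equation}
We verify in \ref{pfEst} that
\begin{equation}\label{key}
\Phi_s(t)+c(s_1)Q_s(t)=c(s_1)\Pi_{s+\theta}\{L(t)-L(t_0)\}.
\end{equation}
As in the corrected score of Nakamura (1992), the error enters through $m_\eta$. The factor $c(s_1)$ does not depend on $(r,t)$, so it can be eliminated. The procedure has four stages.

\begin{description}
\item[Stage 1] Transforms\\
Let $R_i(t)=1(A_i\le t\le Y_i)$ and $N_i(t)=1(Y_i\le t,\delta_i=1)$. Let $\wh S$ be the product-limit estimator of $P(T^*>t\mid T^*>t_0)$. Put
\[
\wh\Phi_s(t)=\int_{(t_0,t]}\wh S(u-)\,\frac{\sum_ie^{s^\top V_i}\,dN_i(u)}{\sum_iR_i(u)}.
\]

\item[Stage 2] Baseline\\
At $s=0$ we have $c(0)=1$, and solving (\ref{key}) gives
\begin{equation}\label{Ldef}
L(t)=D(t)^{-\rho}\Big\{\ell+\int_{t_0}^tD^{\rho-1}d\Phi_0\Big\},\qquad
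D(t)=\omega+\Phi_\theta(t_1)-\Phi_\theta(t).
\end{equation}
Here $\omega=\Pi_\theta-\Phi_\theta(t_1)>0$ and $\ell=L(t_0)D(t_0)^\rho$. We treat $\xi=(\theta^\top,\omega,\ell)^\top$ as a free parameter, except that $\ell$ is fixed at $0$ when $t_0=0$. Substituting $\wh\Phi$ in (\ref{Ldef}) and (\ref{Qdef}) gives $\wh L(t;\xi)$ and $\wh Q_s(t;\xi)$.

\item[Stage 3] Estimation of $\theta$\\
For a function $f$ of $t$, let
\[
\bar f(t)=f(t)\{L(t_1)-L(t_0)\}-f(t_1)\{L(t)-L(t_0)\}.
\]
Then (\ref{key}) implies $\bar\Phi_s=-c(s_1)\bar Q_s$. For fixed $s_1$, let $\langle\cdot,\cdot\rangle$ be the $L^2$ inner product in $(r,t)\in[-1,1]^q\times[t_0,t_1]$. We take $\wh\xi$ to minimize the plug-in version of
\begin{equation}\label{crit}
\int_{-1}^1\big\{\|\bar\Phi\|^2\|\bar Q\|^2-\langle\bar\Phi,\bar Q\rangle^2\big\}\,ds_1 .
\end{equation}

\item[Stage 4] Estimation of $H(\cdot)$ and $\gamma$\\
Estimate $L$ by $\wh L(\cdot;\wh\xi)$, estimate $c(s_1)$ by the plug-in version $\wh c(s_1)$ of $-\langle\bar\Phi,\bar Q\rangle/\|\bar Q\|^2$, and estimate $\Pi$ from (\ref{key}) at $t=t_1$. If $\rho=1$ or $t_0=0$, then for every $r$,
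\begin{equation}\label{gammaeq}
e^{\gamma_c}\big[E\{e^{(\gamma_z+r)^\top Z^*}\mid T^*>t_0\}-\Pi_{(0,\gamma_z+r)}\big]
=\Pi_{(0,r)}+L(t_0)\Pi_{(0,r)+\theta}.
\end{equation}
The expectation is estimated by an average over the subjects at risk at $t_0$. Matching the values and gradients of both sides at $r=0$ gives $1+q$ equations, and $\wh\gamma$ is their least squares solution.
\end{description}

\subsection{Theoretical Results}

We return to a general, unknown link. The components of a second structure carry a tilde. In identities in distribution, normal summands are independent of the other terms.

\begin{theorem}\label{ThmID}
Suppose that two structures satisfy (C1)--(C4) in \ref{RC}, with the same window and the same alternative in (C4), and generate the same distribution of $(A,Y,\delta,W,Z)$. Then $\wt p(Z^*)=p(Z^*)$ almost surely, and $\wt H$ is an increasing affine function of $H$ on $I$. After applying (T1) and (T2), and exchanging the structures if necessary, we have $\wt H=H$ on $I$ and one of the following holds.
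\begin{itemize}
\item[(1)] $\wt\beta=\beta$, $\wt\alpha=\alpha$, $\wt F=F$, $\wt\eta\eqd\eta$, and $\wt X^*$ and $X^*$ have the same distribution given $Z^*$.
\item[(2)] For some $m_0$, $m$ and $0<\sigma^2<\sigma_X^2$,
\begin{gather*}
X^*\mid Z^*\sim N(m_0+m^\top Z^*,\sigma_X^2),\qquad
\wt X^*\mid Z^*\sim N(m_0+m^\top Z^*,\sigma_X^2-\sigma^2),\\
\wt\beta=\frac{\beta\sigma_X^2}{\sigma_X^2-\sigma^2},\qquad
\wt\alpha=\alpha+(\beta-\wt\beta)m,\\
\wt\eta\eqd\eta+N(0,\sigma^2),\qquad
\epsilon\eqd\wt\epsilon+N\big((\beta-\wt\beta)m_0,\ \beta\wt\beta\sigma^2\big).
\end{gather*}
\end{itemize}
Conversely, two structures that are related by (2) and otherwise equal generate the same data.
\end{theorem}

The error $\eta$ need not have a density or any moment, and its characteristic function may vanish on intervals. Condition (C4)(b) includes the ordinary transformation model, with no cure, truncation or censoring and with any continuous, strictly increasing link. Section~\ref{Sharp} shows that the tail exponent in (C3) cannot be lowered to one.

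We say that $X^*$ is \emph{linear normal} if $X^*\mid Z^*\sim N(m_0+m^\top Z^*,\sigma_X^2)$ for some $m_0$, $m$ and $\sigma_X^2$.

\begin{corollary}\label{CorKnown}
Assume (C1)--(C4), with $F$ known. Then $\beta$ fails to be identified if and only if $F$ is normal and $X^*$ is linear normal. In every other case $\beta$, $\alpha$ and $p$ are identified, and so are $H$ on $I$, the distribution of $X^*$ given $Z^*$, and the distribution of $\eta$, up to (T1).
\end{corollary}

For bounded covariates, the factorization step also applies to several mismeasured covariates.

\begin{proposition}\label{PropVec}
Let $X^*$, $\beta$ and $\eta$ be vectors. Suppose that both structures satisfy (C1), (C2) and (C4)(a), that $X^*$ is bounded and has a Lebesgue density given $Z^*$, that the components of $\eta$ are independent, and that no component of $\beta$ is zero. If the structures generate the same data, then the conclusions of Theorem~\ref{ThmID} hold with case (1).
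\end{proposition}

The last result concerns the estimators of Section~\ref{Method}. A subscript $0$ on a parameter denotes its true value.

\begin{theorem}\label{ThmEst}
Under (C1)--(C3) and (C5)--(C7), as $n\to\infty$:
\begin{itemize}
\item[(1)] $\sqrt n(\wh\xi-\xi_0)$ converges in distribution to a centered normal vector;
\item[(2)] $\sqrt n\{\wh L(\cdot;\wh\xi)-L\}$ converges weakly in $\ell^\infty[t_0,t_1]$ to a centered Gaussian process;
\item[(3)] if $\rho=1$ or $t_0=0$, then $\sqrt n(\wh\gamma-\gamma_0)$ has a centered normal limit;
\item[(4)] if $\eta\sim N(0,\Sigma_\eta)$ and $\wh\Sigma_\eta=-\log\wh c(1)/\wh\beta$, then $\sqrt n(\wh\Sigma_\eta-\Sigma_\eta)$ has a centered normal limit.
\end{itemize}
These convergences hold jointly.
\end{theorem}

In case (4) we have $H=\log L+\beta^2\Sigma_\eta/2$. Hence, in the PO cure model with normal error, $\beta$, $\alpha$, $\gamma$, $\Sigma_\eta$ and $H(t)$ for $t\in I$ are all estimable at the root-$n$ rate from any such window.

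\section{Numerical Illustration}\label{Numerical}

Both examples are exact calculations and involve no simulation.

\subsection{A Normal Covariate}

In the design of Chen (2019), $(X^*,Z^*)$ is centered normal with variances $4$ and $3$ and covariance $0.7$. The coefficients are $\beta=1$ and $\alpha=0$, and the link is PH or PO. Take $\eta\sim N(0,0.5)$. The covariate is linear normal, with $m=0.233$ and conditional variance $3.837$.

If the link is known, Corollary~\ref{CorKnown} shows that the data determine the coefficients and the error distribution. If the link and $\alpha$ are both free, case (2) of Theorem~\ref{ThmID} applies, with the true structure carrying the tilde. The same data then arise from a model with no measurement error, $\beta=0.885$, $\alpha=0.027$, and link $F*N(0,0.442)$. Both models have the same $H$ and $\gamma$.

\subsection{A Covariate with an Exponential Tail}\label{Sharp}

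Take the PH link with no $Z^*$, and write $\Lambda=e^H$. Let $G_a$ be a gamma variable with shape $a$ and scale one. Consider
\begin{align*}
&\beta=1, && X^*=\log G_2, && \Lambda\text{ and }\eta\text{ arbitrary};\\
&\wt\beta=2, && \wt X^*=\tfrac12\log G_1, && \wt\Lambda=(1+\Lambda)^2-1,\quad \wt\eta=\eta+\tfrac12\log(4G_{3/2}),
\end{align*}
with $G_{3/2}$ independent of $\eta$. Among the uncured, $E\{e^{iyX^*}1(T^*>t)\}$ equals
\[
\Gamma(2+iy)\{1+\Lambda(t)\}^{-2-iy}\qquad\text{and}\qquad\Gamma(1+iy/2)\{1+\Lambda(t)\}^{-2-iy}
\]
in the two structures. By the duplication formula, the ratio is the characteristic function of $\frac12\log(4G_{3/2})$. Setting $\Lambda=0$ gives the same relation among the cured. The two structures therefore generate the same data.

Both covariates satisfy $Ee^{|X^*|}<\infty$, but $\wt H$ is not affine in $H$. Thus Theorem~\ref{ThmID} is false for $\varrho=1$. The example uses the classical stability of gamma frailties under survival (Hougaard 1984). Distributions of this type also appear among the exceptions of Schennach and Hu (2013).

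\section{Discussion}\label{Discussion}

We have shown that a transformation model generally determines the distribution of the error in its covariate. Within the stated tail class, the only obstruction is the one already present in linear regression. The cure fraction helps on short windows: it makes the hazard integrable as a function of the covariate, and this determines $H$.

The results have limits. Truncation and censoring may depend on $Z^*$ but not further on $X^*$, which is more restrictive than in Chen (2019). The mismeasured covariate must affect the latency and must not enter (\ref{incidence}). Theorem~\ref{ThmEst} needs bounded covariates, logarithmic links, and truncation and censoring independent of all covariates. We do not claim efficiency or a rate for other links, and we have not studied finite sample behavior. We leave open the classification for exponential tails and for vector covariates with correlated errors.

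\appendix

\section{Regularity Conditions}\label{RC}

\begin{itemize}
\item[(C1)] $(A^*,C)$ is independent of $(X^*,T^*)$ given $Z^*$. Almost surely, $P(A^*\le t\le A^*+C\mid Z^*)>0$ for every $t\in I$.
\item[(C2)] $H$ is a continuous increasing bijection from $(0,\tau)$ onto $\R$, where $\tau\le\infty$ and $I\subset(0,\tau)$. Also $\beta\ne0$, and $Z^*$ is not concentrated on an affine hyperplane.
\item[(C3)] For almost every $z$, the distribution $\nu_z$ of $X^*$ given $Z^*=z$ has no atoms, and $\int\exp(|x|^\varrho)\,\nu_z(dx)<\infty$ for some $\varrho>1$.
\item[(C4)] One of the following holds.
\begin{itemize}
\item[(a)] $0<p<1$, and $F$ has a positive density that extends to a bounded holomorphic function on a strip around the real axis.
\item[(b)] $0<p\le1$, $I=(0,\tau)$, and $F$ is continuous and strictly increasing.
\end{itemize}
\item[(C5)] $F$ and $p$ are as in Section~\ref{Method}, and $X^*$ and $Z^*$ are bounded.
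\item[(C6)] $(A^*,C)$ is independent of $(X^*,Z^*,T^*)$. Also $t_1<\tau$ and $\inf_{t\in[t_0,t_1]}P(A^*\le t\le A^*+C)>0$.
\item[(C7)] The minimizations in Stages 3 and 4 are over compact sets with $\xi_0$ and $\gamma_0$ in their interiors. On the first set, $\omega>0$, $\ell\ge0$ and $|\beta|\le\bar\beta$. Moreover, $Ee^{a|\eta|}<\infty$ for some $a>2+2\bar\beta$.
\end{itemize}

Condition (C3) covers bounded continuous covariates, normal covariates and finite normal mixtures. The PH, PO, probit and logarithmic links all satisfy the link condition in (C4)(a). Conditions (C5)--(C7) are used only for estimation.

\setcounter{equation}{0}
\renewcommand\theequation{B.\arabic{equation}}
\section{Proofs of the Identification Results}\label{pfID}

Fix $z$ outside a null set. Write $\nu=\nu_z$, $p=p(z)$ and $S(y)=1-pF(y+\alpha^\top z)$, so that $P(T^*>t\mid x,z)=S\{H(t)+\beta x\}$. The function $S$ is positive and decreases strictly from $1$ to $1-p$. Under (C4)(a), every nonempty open interval is called \emph{admissible}. Under (C4)(b), only $\R$ is admissible.

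\begin{lemma}\label{complete}
Let $\chi$ be a complex measure with $\int e^{a|x|}|\chi|(dx)<\infty$ for all $a$. If $\int S(v+\beta x)\chi(dx)=0$ for all $v$ in an admissible interval, then $\chi=0$.
\end{lemma}

\noindent\emph{Proof.}
Under (C4)(a), $S$ is bounded and holomorphic on a strip, and so is the integral. In both cases, therefore, the integral vanishes for all real $v$. Letting $v\to-\infty$ gives $\chi(\R)=0$, so $\int F(v+\beta x)\chi(dx)\equiv0$. Thus the convolution of $dF$ with the image of $\chi$ under $x\mapsto-\beta x$ is zero. The characteristic function of $F$ is nonzero near the origin, so the Fourier transform of $\chi$ vanishes there. That transform is entire, so $\chi=0$. \hfill$\square$

\begin{lemma}\label{hadamard}
Let $\{E_v\}$ and $\{\wt E_v\}$ be families of nonzero entire functions of order at most $d<\infty$. Suppose that neither family has a common zero, and that $E_v\wt E_{v'}=E_{v'}\wt E_v$ for all $v,v'$. Then $E_v=e^g\wt E_v$ for a polynomial $g$ of degree at most $d$ that does not depend on $v$.
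\end{lemma}

\noindent\emph{Proof.}
The meromorphic function $E_v/\wt E_v$ does not depend on $v$. A zero of it would be a common zero of the first family, and a pole would be a common zero of the second. So $E_v$ and $\wt E_v$ have the same zeros, with multiplicities, and Hadamard's factorization theorem gives the claim. \hfill$\square$

\begin{lemma}\label{hazard}
Let $\psi_1,\psi_2$ be positive, continuous and integrable on $\R$, and let $b_1,b_2\neq0$. Let $h$ be $C^1$ on an open interval $J$, and suppose that
\[
\psi_1(v+b_1x)=h'(v)\psi_2\{h(v)+b_2x\},\qquad v\in J,\ x\in\R .
\]
Then $h(v)=\kappa v+a$ with $\kappa=b_2/b_1>0$, and $\psi_1(y)=\kappa\psi_2(\kappa y+a)$.
\end{lemma}

\noindent\emph{Proof.}
Integrating over $x$ shows that $h'$ is a positive constant $\kappa$. Substituting $x=(y-v)/b_1$ gives $\psi_1(y)=\kappa\psi_2\{b_2y/b_1+(\kappa-b_2/b_1)v+a\}$. If $\kappa\ne b_2/b_1$, then $\psi_2$ is invariant under all small translations. It is then constant, which contradicts integrability. \hfill$\square$

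\bigskip
\noindent\underline{Proof of Theorem~\ref{ThmID}}:

\medskip
\noindent\emph{Step 1: the two structures differ by a factor $\exp(\text{polynomial})$.}
By (C1), for $t\in I$ the ratio $P(Y\in dt,\delta=1\mid z)/P(A\le t\le Y\mid z)$ is the hazard measure of $T^*$ given $z$. Also, the distribution of $W$ given $z$ and $A\le t\le Y$ is that of $W^*$ given $z$ and $T^*>t$. Hence the data determine the measures $P(W^*\in\cdot\,,T^*>t\mid z)$, $t\in I$, up to one positive constant.

Let $J=H(I)$ and $h=\wt H\circ H^{-1}$. Both $J$ and $h(J)$ are admissible. For a suitable constant $c>0$, the measures
\[
\mu_v(dx)=S(v+\beta x)\nu(dx),\qquad
\wt\mu_v(dx)=c\,\wt S\{h(v)+\wt\beta x\}\wt\nu(dx)
\]
therefore satisfy $\mu_v*P_\eta=\wt\mu_v*P_{\wt\eta}$ for all $v\in J$. Under (C4)(a), equality of the total masses and the implicit function theorem show that $h$ is smooth.

Let $M_v(s)=\int e^{sx}\mu_v(dx)$, and define $\wt M_v$ likewise. By (C3), these functions are entire of finite order. With $\varphi$ denoting a characteristic function,
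\begin{equation}\label{cf}
M_v(iy)\varphi_\eta(y)=\wt M_v(iy)\varphi_{\wt\eta}(y),\qquad y\in\R .
\end{equation}
Since $\varphi_\eta\ne0$ near zero, $M_v\wt M_{v'}=M_{v'}\wt M_v$ on a segment, and hence on $\mathbb C$. By Lemma~\ref{complete} with $\chi=e^{sx}\nu$ or $e^{sx}\wt\nu$, neither family has a common zero. Lemma~\ref{hadamard} gives
\begin{equation}\label{factor}
M_v=e^{g}\wt M_v,\qquad v\in J,
\end{equation}
where $g$ is a real polynomial with $g(0)=0$.

The zeros of $\wt M_v$ are isolated, so (\ref{cf}) gives $\varphi_{\wt\eta}(y)=e^{g(iy)}\varphi_\eta(y)$ for all $y$. In particular, $g$ does not depend on $z$. By (T1) we may assume $g'(0)=0$. Then either $g=0$, or $g(s)=\sum_{l\le d}g_ls^l$ has degree $d\ge2$.

\medskip
\noindent\emph{Step 2: if $g=0$, then case (1) holds.}
Here $\wt\eta\eqd\eta$ and $\mu_v=\wt\mu_v$. Assume (C4)(a) first. The Radon--Nikodym derivative $d\mu_{v'}/d\mu_v$ has the two expressions
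\[
\frac{S(v'+\beta x)}{S(v+\beta x)}=\frac{\wt S\{h(v')+\wt\beta x\}}{\wt S\{h(v)+\wt\beta x\}}.
\]
They agree $\nu$-almost everywhere, hence on an uncountable set, and hence for all $x$ by analyticity. Put $\psi=-S'/S$, whose integral is $-\log(1-p)<\infty$. Differentiating at $v'=v$ gives
\begin{equation}\label{hazeq}
\psi(v+\beta x)=h'(v)\wt\psi\{h(v)+\wt\beta x\}.
\end{equation}
Lemma~\ref{hazard} and integration from $-\infty$ yield
\begin{equation}\label{affine}
h(v)=\kappa v+a,\qquad\wt\beta=\kappa\beta,\qquad S(y)=\wt S(\kappa y+a).
\end{equation}
It follows that $\nu=c\wt\nu$, so $\nu=\wt\nu$.

Under (C4)(b), letting $v\to-\infty$ gives $c=1$ and $\nu=\wt\nu$. So $S(v+\beta x)=\wt S\{h(v)+\wt\beta x\}$ for $x$ in the support of $\nu$. For any difference $\Delta$ of two support points, this gives $h(v+\beta\Delta)=h(v)+\wt\beta\Delta$. The continuous function $h(v)-\wt\beta v/\beta$ thus has uncountably many periods, so it is constant. Again (\ref{affine}) holds.

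Since $h$ does not depend on $z$, we can use (T2) to make $h(v)=v$. Then $\wt\beta=\beta$ and $\wt S=S$. Hence $\wt p=p$ and $F(y+\alpha^\top z)=\wt F(y+\wt\alpha^\top z)$ for all $y$. So $(\wt\alpha-\alpha)^\top Z^*$ is almost surely constant, and (C2) gives $\wt\alpha=\alpha$ and $\wt F=F$.

\medskip
\noindent\emph{Step 3: if $g\ne0$, then one of the covariates is normal.}
Exchanging the structures replaces $g$ by $-g$. After such an exchange if necessary, there are $s_0\in\R$ and $a>0$ with
\begin{equation}\label{decay}
\operatorname{Re}g(s_0+iy)\le-ay^2+O(1),\qquad y\in\R .
\end{equation}
Indeed, if $d$ is even, take $s_0=0$ and arrange that $(-1)^{d/2}g_d<0$. If $d$ is odd, the left side is a polynomial of degree at most $d-1$ in $y$. Its coefficient of $y^{d-1}$ is $(-1)^{(d-1)/2}(d\,g_ds_0+g_{d-1})$, which is negative for a suitable $s_0$. These choices do not depend on $z$.

Define
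\[
K(x)=\frac1{2\pi}\int_\R\exp\{g(s_0+iy)-(s_0+iy)x\}\,dy .
\]
By (\ref{decay}), $K$ is a nonzero entire function, and $|K(x)|$ is at most a constant times $\exp\{-s_0\operatorname{Re}x+(\operatorname{Im}x)^2/(4a)\}$. Fourier inversion of (\ref{factor}) on the line $\operatorname{Re}s=s_0$ shows that $\mu_v$ has the density
\[
E_v(x)=\int K(x-y)\,\wt\mu_v(dy).
\]
This function is entire of order at most two.

For any $x_0\in\mathbb C$, the measure $K(x_0-y)\wt\nu(dy)$ has all exponential moments. It is nonzero, because $K$ has countably many zeros and $\wt\nu$ has no atoms. By Lemma~\ref{complete} for the second structure, the functions $E_v$ have no common zero as $v$ ranges over any admissible subinterval of $J$. It follows that $\nu$ has a continuous, positive density $f$, with $E_v(x)=f(x)S(v+\beta x)$ for real $x$.

Now $S(v+\beta x)$ is unchanged when $(v,x)$ is replaced by $(v-\beta\Delta,x+\Delta)$. For small real $\Delta$ and $v\in J\cap(J+\beta\Delta)$, this gives
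\[
\frac{E_{v-\beta\Delta}(x+\Delta)}{E_v(x)}=\frac{f(x+\Delta)}{f(x)},\qquad x\in\R .
\]
The right side is free of $v$. The families $\{E_{v-\beta\Delta}(\cdot+\Delta)\}$ and $\{E_v\}$ therefore satisfy the identity of Lemma~\ref{hadamard} on $\R$, and hence on $\mathbb C$. So $\log f(x+\Delta)-\log f(x)$ is a polynomial in $x$ of degree at most two.

The fourth difference of $\log f$ thus vanishes for every small step $\Delta$. Its fourth distributional derivative is then zero, so $\log f$ is a polynomial of degree at most three. Since $f$ is integrable, $\nu=N(m_z,\sigma_X^2)$, where for now $\sigma_X^2$ may depend on $z$.

\medskip
\noindent\emph{Step 4: $g$ is quadratic.}
We use the argument behind the theorem of Marcinkiewicz (1939). By Step 3, $\log|M_v(s)|\le O(1+|s|^2)$. Suppose that $d\ge3$. Since $|\wt M_v(s)|\le\wt M_v(\operatorname{Re}s)$, equation (\ref{factor}) gives, for $s=Re^{i\phi}$,
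\begin{align*}
\log|M_v(s)|&\le\operatorname{Re}g(s)-g(\operatorname{Re}s)+\log M_v(\operatorname{Re}s)\\
&\le g_dR^d\{\cos(d\phi)-\cos^d\phi\}+O(R^{d-1}).
\end{align*}
The expression in braces is negative for small $\phi>0$ and positive at $\phi=2\pi/d$. So the leading term is negative on some arc, whatever the sign of $g_d$. The mean of $\log|M_v|$ over $|s|=R$ then tends to $-\infty$. This contradicts Jensen's formula, by which the mean is at least $\log M_v(0)$.

Hence $g(s)=\sigma^2s^2/2$, with $\sigma^2>0$ by (\ref{decay}), and $\wt\eta\eqd\eta+N(0,\sigma^2)$.

\medskip
\noindent\emph{Step 5: the other covariate is normal.}
Let $\mathcal N$ be standard normal. Put $B(y)=ES(y+\beta\sigma_X\mathcal N)$ and $\wt\sigma_X^2=\sigma_X^2-\sigma^2$. By Steps 3 and 4,
\begin{equation}\label{Mtilde}
\wt M_v(s)=\exp(m_zs+\wt\sigma_X^2s^2/2)\,B(v+\beta m_z+\beta\sigma_X^2s),\qquad s\in\R .
\end{equation}
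Since $\wt\mu_v$ is not a point mass, $\wt M_v(s)\wt M_v(-s)\to\infty$ as $s\to\infty$. As $B\le1$, we get $\wt\sigma_X^2>0$. We claim that $\wt\nu=N(m_z,\wt\sigma_X^2)$. Under (C4)(b), this follows by letting $v\to-\infty$ in (\ref{Mtilde}).

Under (C4)(a), let $f_0$ be the $N(0,\wt\sigma_X^2)$ density, and put $b=\beta\sigma_X^2/\wt\sigma_X^2$. Define
\[
w(dx)=\frac{\wt\nu(dx)}{f_0(x-m_z)},\qquad
w_v(dx)=c\,\wt S\{h(v)+\wt\beta x\}\,w(dx).
\]
With $y=m_z+\wt\sigma_X^2s$, equation (\ref{Mtilde}) becomes
\[
\int f_0(x-y)\,w_v(dx)=B\{v+by+(\beta-b)m_z\},\qquad y\in\R .
\]
By uniqueness of Laplace transforms, $w_{v+b\Delta}(\cdot)=w_v(\cdot+\Delta)$ whenever $v$ and $v+b\Delta$ lie in $J$. Therefore
\[
\frac{dw_{v'+b\Delta}}{dw_{v+b\Delta}}(x)=\frac{dw_{v'}}{dw_v}(x+\Delta).
\]
Both sides are ratios of values of $\wt S$, so the identity extends to all $x$, as in Step 2. Differentiating at $v'=v$ shows that $h'(v)\wt\psi\{h(v)+\wt\beta x\}$ depends only on $v+bx$. Lemma~\ref{hazard} gives $h(v)=\kappa v+a$ and $\wt\beta=\kappa b$.

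Thus $\wt S\{h(v)+\wt\beta x\}$ also depends only on $v+bx$. The relation between the measures $w_v$ now says that the locally finite measure $w$ is invariant under all small translations. It is therefore a multiple of Lebesgue measure, which proves the claim.

\medskip
\noindent\emph{Step 6: case (2) holds.}
Put $\wt B(y)=E\wt S(y+\wt\beta\wt\sigma_X\mathcal N)$. By Step 5 and (\ref{Mtilde}),
\[
B(v+\beta m_z+\beta\sigma_X^2s)=c\,\wt B\{h(v)+\wt\beta m_z+\wt\beta\wt\sigma_X^2s\},\qquad v\in J,\ s\in\R .
\]
Both $B$ and $\wt B$ are strictly decreasing, so $\beta\wt\beta>0$. The limits $s\to\pm\infty$ give $c=1$ and $\wt p=p$. Fixing $v$ shows that $\wt B^{-1}\circ B$ is affine, with slope $\wt\beta\wt\sigma_X^2/(\beta\sigma_X^2)$. So $h$ is affine with the same slope.

Use (T2) to make $h(v)=v$. Then $\wt\beta(\sigma_X^2-\sigma^2)=\beta\sigma_X^2$. Hence $\wt\beta\ne\beta$, and $\sigma_X^2$ does not depend on $z$. The last display now says that
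\[
\epsilon-\alpha^\top z-\beta m_z+\beta\sigma_X\mathcal N\ \eqd\
\wt\epsilon-\wt\alpha^\top z-\wt\beta m_z+\wt\beta\wt\sigma_X\mathcal N .
\]
So $(\alpha-\wt\alpha)^\top z+(\beta-\wt\beta)m_z$ is constant in $z$. This gives $m_z=m_0+m^\top z$ and $\wt\alpha=\alpha+(\beta-\wt\beta)m$. Finally, $\wt\beta^2\wt\sigma_X^2-\beta^2\sigma_X^2=\beta\wt\beta\sigma^2$. Cancelling a normal characteristic function gives the stated relation between $\epsilon$ and $\wt\epsilon$.

For the converse, condition on $Z^*=z$ and $\pi^*=1$. In both structures, $(H(T^*),W^*)$ is distributed as $(\wt\epsilon,\eta)$ plus an independent normal vector. That vector has mean $(-\wt\beta m_z-\wt\alpha^\top z,\ m_z)$, variances $\beta\wt\beta\sigma_X^2$ and $\sigma_X^2$, and covariance $-\beta\sigma_X^2$. Given $z$, the distribution of $W^*$ is the same among the cured as among the uncured. So $(T^*,W^*,Z^*)$ has the same distribution in both structures, and by (C1) so do the data. \hfill$\square$

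\bigskip
\noindent\underline{Proof of Corollary~\ref{CorKnown}}:\\
After the normalization in Theorem~\ref{ThmID}, we may take $\epsilon\sim F$ and $\wt\epsilon\eqd(\epsilon-a)/\kappa$. In case (1), nondegeneracy of $F$ forces $\kappa=1$ and $a=0$.

In case (2), $\varphi_\epsilon(y)=\varphi_\epsilon(y/\kappa)\exp(ia_1y-a_2y^2)$ with $a_2>0$. If $\kappa\le1$, iteration gives $|\varphi_\epsilon(y/\kappa^l)|\ge|\varphi_\epsilon(y)|e^{la_2y^2}$ for all $l\ge1$, which is impossible for small $y\ne0$. So $\kappa>1$, and iteration shows that $\varphi_\epsilon$ is normal.

Conversely, let $F$ be normal and $X^*$ linear normal. For small $\sigma^2$, case (2) holds with a normal $\wt\epsilon$ of smaller variance. Applying (T2) with a suitable $\kappa>1$ restores the link $F$ and gives the slope $\kappa\wt\beta\ne\beta$. \hfill$\square$

\bigskip
\noindent\underline{Proof of Proposition~\ref{PropVec}}:\\
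As in Step 1, the meromorphic function $M_v(s)/\wt M_v(s)$ is free of $v$. By (\ref{cf}) and independence of the error components, it equals $\prod_lU_l(s_l)$, where $U_l$ is its restriction to the $l$th axis.

Suppose that $U_l(a)=0$. Then every $M_v$ vanishes on the hyperplane $s_l=a$, and in particular at $s=a\beta/\beta_l$. This contradicts Lemma~\ref{complete}, applied to the scalar covariate $\beta^\top X^*$. By symmetry, $U_l$ has no poles. It is a quotient of entire functions of order at most one, so $U_l(s_l)=e^{a_ls_l}$.

After (T1), we have $\wt\eta\eqd\eta$ and $\mu_v=\wt\mu_v$. The identities in Step 2 hold on a set of positive Lebesgue measure, so (\ref{hazeq}) holds for all vectors $x$. If $\wt\beta$ were not parallel to $\beta$, varying $x$ orthogonally to $\beta$ would make $\wt\psi$ constant. So they are parallel, and the rest of Step 2 applies to the index $\beta^\top x$. \hfill$\square$

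\setcounter{equation}{0}
\renewcommand\theequation{C.\arabic{equation}}
\section{Proof of Theorem~\ref{ThmEst}}\label{pfEst}

We omit the subscript $0$ on the components of $\xi_0$. We use $\lambda=L(t)$ as the time variable, and a prime denotes $\partial/\partial\lambda$. Put
\[
u=m_\eta(\beta)e^{\beta x+\alpha^\top z},\qquad j=1+1/\rho,\qquad k(\lambda,u)=u(1+\rho\lambda u)^{-j}.
\]
On this scale, an uncured subject has survival function $(1+\rho\lambda u)^{-1/\rho}$ and density $k$. With $\varpi(dz)=p(z)P(Z^*\in dz)/P(T^*>t_0)$,
\begin{equation}\label{Phiprime}
\Phi_s'=m_\eta(s_1)\iint e^{s_1x+r^\top z}k(\lambda,u)\,\nu_z(dx)\varpi(dz).
\end{equation}
Integrate the identity $(1+\rho\lambda u)k=u(1+\rho\lambda u)^{-1/\rho}$ in the same way. This gives
\[
\Phi_s'+c(s_1)\rho\lambda\Phi_{s+\theta}'=c(s_1)(\Pi_{s+\theta}-\Phi_{s+\theta}),
\]
which is the derivative of (\ref{key}). At $s=0$ it reads $(\lambda D^\rho)'=D^{\rho-1}\Phi_0'$, which gives (\ref{Ldef}). If $\rho=1$ or $t_0=0$, both sides of (\ref{gammaeq}) equal $\int e^{r^\top z}\varpi(dz)$.

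We will use three facts.
\begin{itemize}
\item[(F1)] $k'<0$ and $u\{\rho\lambda k'+(1+\rho)k\}=-k'$. Hence $\Phi_s$ is strictly concave in $\lambda$ and, at $\xi_0$, $Q_s$ is strictly convex. In particular, $\bar Q_s\ne0$ at $\xi_0$.
\item[(F2)] Let $\chi$ be a finite signed measure with compact support in $(0,\infty)$. If $\int(1+\rho\lambda u)^{-j-1}\chi(du)$ vanishes on an interval of positive $\lambda$, then $\chi=0$. Indeed, analytic continuation to $\lambda=0$ shows that all its moments vanish.
\item[(F3)] As $s_1\to\pm\infty$, the probability measure proportional to $e^{s_1x}\nu_z(dx)$ tends to the point mass at an endpoint of the support. The corresponding values $u_+$ and $u_-$ of $u$ are distinct.
\end{itemize}

Let $\Psi(\xi)$ be the function
\[
\bar\Phi_{(s_1,r)}(t)\,\bar Q_{(s_1,r^\circ)}(t^\circ)-\bar\Phi_{(s_1,r^\circ)}(t^\circ)\,\bar Q_{(s_1,r)}(t)
\]
of $(s_1,r,t,r^\circ,t^\circ)$, computed at $\xi$ from the true $\Phi$. The criterion (\ref{crit}) is half its squared $L^2$ norm, and $\Psi(\xi_0)=0$.

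\bigskip
\noindent\underline{Proof of Theorem~\ref{ThmEst} (1)}:

\medskip
\noindent\emph{Step 1: $\xi_0$ is the only zero of $\Psi$.}
Suppose that $\Psi(\wt\xi)=0$, and let $\wt L$ and $\wt D$ be given by (\ref{Ldef}) at $\wt\xi$. Inside the window, $\wt L$ is smooth and positive, and $\wt L'>0$.

For each $s_1\in[-1,1]$, a nontrivial linear combination of $\Phi_s$ and $Q_s$, with coefficients free of $r$, is affine in $\wt L$. Differentiate it, divide by $\wt L'$, and differentiate again. Then apply (\ref{Phiprime}) and uniqueness of Laplace transforms in $r$. With $y=k/\wt L'$ and $\wt u=e^{\wt\beta x+\wt\alpha^\top z}$, we obtain, for almost every $z$,
\begin{equation}\label{global}
\int e^{s_1x}\big[c_1y'+c_2\wt u\{\rho\wt Ly'+(1+\rho)\wt L'y\}\big]\nu_z(dx)=0 .
\end{equation}
Here $(c_1,c_2)\ne(0,0)$ depends only on $s_1$.

The two integrals in (\ref{global}) are thus linearly dependent functions of $\lambda$, simultaneously for all rational $s_1\in[-1,1]$. Dependence is the vanishing of determinants that are entire in $s_1$, so it holds for all real $s_1$. By (F3), at $u=u_\pm$ there is $(a_1,a_2)\ne(0,0)$ with
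\[
(a_1+a_2\rho\wt L)y'+a_2(1+\rho)\wt L'y=0 .
\]
Hence $y^{-1/j}$, which is a multiple of $(\wt L')^{1/j}(1+\rho\lambda u_\pm)$, is affine in $\wt L$. Since $u_+\ne u_-$, there are constants with
\[
(\wt L')^{1/j}=d_0+d_1\wt L,\qquad\lambda(\wt L')^{1/j}=e_0+e_1\wt L,\qquad d_0e_1\ne d_1e_0 .
\]

Put $g_l(u)=d_l+\rho e_lu$ for $l=0,1$. For every $u$ we now have $g_0+g_1\wt L=(\wt L')^{1/j}(1+\rho\lambda u)$ and $y=u(g_0+g_1\wt L)^{-j}$. Equation (\ref{global}) at $s_1=0$ becomes
\[
\int u(1+\rho\lambda u)^{-j-1}\{c_1g_1(u)-c_2\rho\,\wt u\,g_0(u)\}\,\nu_z(dx)=0 .
\]
By (F2), the expression in braces vanishes $\nu_z$-almost everywhere. Since $\nu_z$ has no atoms, it vanishes for all $x$.

Now $\wt u$ is a multiple of $u^{\wt\beta/\beta}$, and $g_1/g_0$ is a nonconstant M\"obius function. Hence $g_1/g_0$ is proportional to $u$ or to $1/u$. The second possibility gives $d_0=e_1=0$ and $\wt L\propto1/\lambda$, which cannot be both positive and increasing. So $d_1=e_0=0$, $\wt L=\kappa\lambda$ for some $\kappa>0$, and $\wt u/u$ is free of $(x,z)$. By (C2), $\wt\theta=\theta$.

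By construction, $\Phi_0'+\rho\wt L\Phi_\theta'=\wt D\wt L'$. Subtracting $\kappa$ times the same equation at $\xi_0$ gives $(1-\kappa)\Phi_0'=\kappa(\wt\omega-\omega)$. By (F1), $\kappa=1$ and $\wt\omega=\omega$. Then $\wt\ell=\ell$ as well.

\medskip
\noindent\emph{Step 2: the derivative of $\Psi$ at $\xi_0$ is injective.}
Let a dot denote the derivative in a direction $\dot\xi$, and suppose that $\dot\Psi=0$. Since $\bar\Phi=-c\bar Q$ and $\bar Q\ne0$, there is $\dot c(s_1)$ with $\dot{\bar\Phi}+c\dot{\bar Q}+\dot c\bar Q=0$. In other words, (\ref{key}) holds to first order, for suitable perturbations of $c(s_1)$ and of the constant on its right side.

Apply the operations that led to (\ref{global}) to this linearized equation, and use (F1). For almost every $z$,
\begin{equation}\label{local}
\int e^{s_1x}k'(\lambda,u)\big\{G(\lambda,u)-\dot\beta x-\dot\alpha^\top z-c_3(s_1)\big\}\nu_z(dx)=0,
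\end{equation}
where $c_3$ depends only on $s_1$ and
\[
G(\lambda,u)=\frac{(1+\rho\lambda u)^2}{(1+\rho)u}\dot L''-(1+\rho\lambda u)\dot L'+\rho u\dot L .
\]
So the average of $G-\dot\beta x$ with weights $-k'e^{s_1x}\nu_z(dx)$ is free of $\lambda$. By analyticity this holds for all real $s_1$, and (F3) gives $G'(\lambda,u_\pm)=0$. A direct calculation gives
\[
G'(\lambda,u)=\frac{1+\rho\lambda u}{1+\rho}\big\{(u^{-1}+\rho\lambda)\dot L'''+(\rho-1)\dot L''\big\}.
\]
Since $u_+\ne u_-$, we get $\dot L'''=0$ and $(\rho-1)\dot L''=0$. Thus $\dot L=l_0+l_1\lambda+l_2\lambda^2$, and $G$ is free of $\lambda$ for every $u$. By (\ref{local}) and (F2),
\[
\frac{2l_2}{(1+\rho)u}-l_1+\rho l_0u=\dot\beta x+\dot\alpha^\top z+c_3(0)\qquad\nu_z\text{-almost everywhere}.
\]
The functions $1$, $x$, $e^{\beta x}$ and $e^{-\beta x}$ are linearly independent on any uncountable set. So $\dot\beta=l_0=l_2=0$, and then $\dot\alpha=0$ by (C2).

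Linearizing $\Phi_0'+\rho L\Phi_\theta'=DL'$ with $\dot L=l_1\lambda$ gives $l_1\Phi_0'=-\dot\omega$. By (F1), $l_1=\dot\omega=0$. Hence $\dot L=0$ and $\dot\ell=0$, so $\dot\xi=0$.

\medskip
\noindent\emph{Step 3: uniform expansions.}
By (C6), replacing the empirical means in Stage 1 by expectations gives $\Phi_s$. Restrict $s$ to a compact set with $|s_1|\le1+\bar\beta$. Consider the functions $R_i(t)$ and $e^{s^\top V_i}\{N_i(t)-N_i(t_0)\}$, together with their $s$-derivatives up to order three. Each is the product of a function that is Lipschitz in $s$ and an indicator from a VC class. By (C5) and (C7), the envelope and the Lipschitz constant are square integrable. The class is therefore Donsker (van der Vaart 1998, Chapter 19). The same is true of the functions $R_i(t_0)e^{r^\top Z_i}$ used in Stage 4.

All our statistics are built from the empirical means of these functions by finitely many operations. These are arithmetic operations and powers, with denominators and bases bounded away from zero, Lebesgue integrals, the product integral $\wh S$, and Stieltjes integrals. The product integral is Hadamard differentiable on functions of uniformly bounded variation (Andersen et al. 1993, Section II.8).

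In the Stieltjes integrals, both factors have total variation $O_p(1)$, uniformly in $(s,\xi)$. Write
\[
\int\wh f_1\,d\wh f_2-\int f_1\,df_2=\int(\wh f_1-f_1)\,df_2+\int f_1\,d(\wh f_2-f_2)+\int(\wh f_1-f_1)\,d(\wh f_2-f_2).
\]
The first two terms are bounded linear maps for the supremum norm. For the third, fix $a>0$. By asymptotic equicontinuity, $\sqrt n(\wh f_1-f_1)$ is, with high probability, within $a$ of a step function of $t$ whose height and number of steps are bounded uniformly in $(s,\xi)$. The step function contributes $o_p(1)$, and the remainder contributes $aO_p(1)$. So the third term is uniformly $o_p(n^{-1/2})$.

Consequently $\wh\Phi$, $\wh L$, $\wh Q$ and $\wh\Psi$, with their derivatives in $(s,\xi)$ up to order two, are uniformly consistent. They are also jointly and uniformly asymptotically linear, with centered Gaussian limits.

\medskip
\noindent\emph{Step 4: conclusion.}
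Steps 1 and 3 and compactness give $\wh\xi\to\xi_0$ in probability. With probability tending to one, $\wh\xi$ is then an interior point, and $\langle\partial_\xi\wh\Psi(\wh\xi),\wh\Psi(\wh\xi)\rangle_{L^2}=0$. By Step 2, the Gram matrix $\mathcal A$ of the components of $\partial_\xi\Psi(\xi_0)$ is positive definite. A Taylor expansion gives
\begin{equation}\label{linear}
\sqrt n(\wh\xi-\xi_0)=-\mathcal A^{-1}\big\langle\partial_\xi\Psi(\xi_0),\sqrt n\,\wh\Psi(\xi_0)\big\rangle_{L^2}+o_p(1).
\end{equation}
By Step 3, the inner product converges to $N(0,\Omega)$ for some matrix $\Omega$. The limit in (1) is therefore $N(0,\mathcal A^{-1}\Omega\mathcal A^{-1})$.

\bigskip
\noindent\underline{Proof of Theorem~\ref{ThmEst} (2)}:\\
By Step 3, uniformly in $t$,
\[
\wh L(t;\wh\xi)-L(t)=\wh L(t;\xi_0)-L(t)+\partial_\xi L(t;\xi_0)^\top(\wh\xi-\xi_0)+o_p(n^{-1/2}).
\]
The claim follows from (\ref{linear}).

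\bigskip
\noindent\underline{Proof of Theorem~\ref{ThmEst} (3)}:\\
At $\xi_0$ we have $\|\bar Q\|>0$ and $c>0$. So the same expansion holds for $\wh c$, for $\wh\Pi$, and for the $r$-gradient of $\wh\Pi$.

Put $\mathbf Z=(1,Z^{*\top})^\top$. The value and gradient of the left side of (\ref{gammaeq}) at $r=0$ form the vector $E\{(1-\pi^*)\mathbf Ze^{\gamma^\top\mathbf Z}\mid T^*>t_0\}$. As a function of $\gamma$, this vector is the gradient of a function whose Hessian is positive definite, by (C2). So $\gamma_0$ is the unique solution of the limiting equations, and their Jacobian is nonsingular. The argument of Step 4 now applies to $\wh\gamma$.

\bigskip
\noindent\underline{Proof of Theorem~\ref{ThmEst} (4)}:\\
For a normal error, $c(s_1)=\exp(-\beta\Sigma_\eta s_1)$. Since $\beta\ne0$, the delta method gives the claim. All the expansions above are linear in the same empirical process, so the convergences hold jointly. \hfill$\square$

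\end{document}
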